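\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Val}{Val}

\title{Sharp rates for the chattering of a major agent\\ against a reacting crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a mean field type control system with a major agent and a crowd of minor agents in $\rd$. The dynamics is bounded and Lipschitz in time, in the states and in the distribution (for the metric $W_p$), and the initial distribution has compact support. We ask how well a relaxed control of the major agent can be imitated by one $n$-step control, whatever the minor agents do in response. The worst-case error over such systems, with arbitrary compact control spaces, has exact order $n^{-1/(d+1)}$ if $d\geq 2$, and $\sqrt{\log n/n}$ if $d=1$ and $p\leq 2$. For a crowd of $N\geq(\log n)^2$ agents, the exact orders are $\min\{n^{-1/(d+1)},N^{(d-1)/(2d)}n^{-1/2}\}$ and $\sqrt{\log\min\{n,N\}/n}$, respectively. The same rates describe the worst-case loss of the leader in the zero-sum Stackelberg game with a Lipschitz terminal payoff.

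\medskip\noindent\textbf{MSC:} 49N80, 49J45, 91A65, 41A46.
\end{abstract}

\section{Introduction}

Relaxed controls make control problems and open-loop games solvable, and they are implemented by rapid switching between ordinary control values~\cite{Warga}. The accuracy of this procedure is well studied for one decision maker. For nonconvex Lipschitz differential inclusions in finite dimension, Grammel~\cite{Grammel} obtained the order $n^{-1/2}$ with $n$ steps, and Sandberg~\cite{Sandberg} improved it to $n^{-1}$. For finitely many control values, rounding algorithms also give the order $n^{-1}$, with a constant depending on the number of values~\cite{SBD}. In matrix games, sampling gives a sparse substitute for a mixed strategy, with an error governed by the logarithm of the number of the opponent's strategies~\cite{Althofer,LY}.

Our starting point is the work of Averboukh~\cite{Averboukh} on a mean field type control system with a major agent. He proves qualitative stability of the motion and deduces the existence of a solution to a Stackelberg game. In this game the leader announces a relaxed control of the major agent, and the follower then chooses the controls of all minor agents. Suppose that the leader has to announce an ordinary control with at most $n$ steps. The follower sees the whole switching schedule and can move the crowd in time with it. How much does the leader lose, and how many minor agents are needed to inflict this loss? We have not found these questions in the literature.

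We answer both, up to constant factors, in the worst case over bounded Lipschitz dynamics, compactly supported initial distributions and compact control spaces. If the controls of the minor agents are fixed in advance, the error is $O(n^{-1/2})$ in every dimension. If the crowd reacts, the exact order is $n^{-1/(d+1)}$ for $d\geq2$, and a crowd of order $n^{d/(d+1)}$ agents is necessary and sufficient to produce it. On the line, for $p\leq2$, the exact order is $\sqrt{\log n/n}$. These are the rates of random optimal matching in dimension $d+1$ (see~\cite{AKT,Talagrand}), although our problem is deterministic and the leader chooses both the values and the switching times. We also find the exact dependence on the number of agents $N$ in the range $N\geq(\log n)^2$. Matching rates arise too in the particle approximation of mean field control~\cite{Munoz}, which is a different problem.

The exponent has a simple explanation. In time $\eps$, the crowd can reach about $\exp(c\eps^{-d})$ distributions at mutual distances of order $\eps$. So it can pass $\eps^{-d}$ bits to the dynamics, while the leader uses about $n\eps$ control values. The two numbers agree when $\eps=n^{-1/(d+1)}$. On the line all scales contribute equally, and most of the work is to determine how their contributions add up.

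The upper bound combines sampling with chaining. For $d=1$, we follow the idea of Talagrand's proof of the Ajtai--Koml\'os--Tusn\'ady theorem~\cite[Chapter~4]{Talagrand}: the approximation errors at different scales are square summable. We prove this property for flows of probabilities, whose quantile functions are only monotone. In the lower bound, the superposition of $J$ scales with amplitude $J^{-1/2}$ and the use of a stopping rule go back to~\cite{AKT}. Here the crowd must encode a word at each scale, and the construction must defeat every step control.

Sections~\ref{sect:notation} and~\ref{sect:system} fix the notation and the model. The two main theorems are stated in Section~\ref{sect:main} and proved in Sections~\ref{sect:upper} and~\ref{sect:lower}. Section~\ref{sect:game} applies them to the Stackelberg game. Two auxiliary statements are proved in the appendices.

\section{General notation}\label{sect:notation}

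\begin{itemize}
\item $\mathcal{P}(X)$ is the set of Borel probabilities on $X$. For $1\leq p<\infty$, the set $\mathcal{P}^p(\rd)$ consists of those with finite $p$-th moment and carries the Wasserstein metric $W_p$. Recall that $W_p\leq W_{p'}$ if $p\leq p'$.
\item $Q_\mu$ is the quantile function of a probability $\mu$ on the line. One has $W_p(\mu,\mu')=\|Q_\mu-Q_{\mu'}\|_{L^p(0,1)}$.
\item For flows of probabilities on $[0,1]$, we put
\[\rho(m,m')\triangleq\Big(\int_0^1W_p^2(m(t),m'(t))\,dt\Big)^{1/2}.\]
The distance from a flow to a set of flows $\mathcal{M}$ is $\rho(m,\mathcal{M})$.
\item $|A|$ is the cardinality of a finite set or the Lebesgue measure of a subset of $[0,1]$. Further, $a\wedge b\triangleq\min\{a,b\}$, and $e_1$ is the first coordinate vector.
\item The McShane extension of an $L$-Lipschitz real function $F$, defined on a subset $S$ of a metric space, is the $L$-Lipschitz function $z\mapsto\inf_{z'\in S}[F(z')+L\dist(z,z')]$.
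\item Positive constants $C,c$ may change from line to line. In Section~\ref{sect:upper} they depend only on the parameters $d,d',p,L$ introduced below, unless stated otherwise. In Section~\ref{sect:lower} they depend only on $d$.
\end{itemize}

\section{Step controls in the system with a major agent}\label{sect:system}

We use the model of~\cite{Averboukh} on the time interval $[0,1]$:
\begin{equation}\label{system}
\dot x=f_I(t,x,m(t),y,u)+f_{II}(t,x,m(t),y,v),\qquad \dot y=g(t,y,m(t),v).
\end{equation}
Here $x\in\rd$ and $u\in U$ are the state and the control of a minor agent, $m(t)$ is the distribution of the minor agents, and $y\in\mathbb{R}^{d'}$ and $v\in V$ are the state and the control of the major agent. The sets $U,V$ are compact metric spaces. We impose the following condition, which is stronger than that of~\cite{Averboukh}.

\begin{itemize}
\item[(L)] For some $L\geq1$, the functions $f_I,f_{II},g$ are continuous, bounded by $L$ and $L$-Lipschitz in $(t,x,m,y)$, with $m\in(\mathcal{P}^p(\rd),W_p)$. The initial distribution $m_0$ is concentrated on $\{\|x\|\leq L\}$, and $\|y_0\|\leq L$.
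\end{itemize}

The sets of relaxed controls $\mathcal{U}$ and $\mathcal{V}$ consist of the measures on $[0,1]\times U$ and $[0,1]\times V$ whose first marginal is the Lebesgue measure. The set $\mathcal{A}[m_0]$ consists of the probabilities on $\rd\times\mathcal{U}$ with first marginal $m_0$. The motion $(m^{\alpha,\zeta},y^{\alpha,\zeta})$ generated by $\alpha\in\mathcal{A}[m_0]$ and $\zeta\in\mathcal{V}$ is the pair $(m(\cdot),y(\cdot))$ such that
\[y(t)=y_0+\int_{[0,t]\times V}g(\tau,y(\tau),m(\tau),v)\,d\zeta\]
and $m(t)$ is the image of $\alpha$ under the map $(x_0,\xi)\mapsto x(t)$, where
\begin{equation}\label{eq:minor}
\begin{split}
x(t)=x_0&+\int_{[0,t]\times U}f_I(\tau,x(\tau),m(\tau),y(\tau),u)\,d\xi\\
&+\int_{[0,t]\times V}f_{II}(\tau,x(\tau),m(\tau),y(\tau),v)\,d\zeta.
\end{split}
\end{equation}
Under (L), the motion exists and is unique~\cite{Averboukh}.

Finite crowds are a particular case. For finite $N$, we always assume that $m_0=\frac1N\sum_{i=1}^N\delta_{x_0^i}$, and we denote by $\mathcal{A}_N[m_0]$ the set of all probabilities $\frac1N\sum_{i=1}^N\delta_{(x_0^i,\xi^i)}$. We put $\mathcal{A}_\infty[m_0]\triangleq\mathcal{A}[m_0]$.

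\begin{definition}
An $n$-step control is a function $v(\cdot):[0,1]\to V$ that is constant on each element of some partition of $[0,1]$ into at most $n$ intervals. We identify it with the measure $dt\,\delta_{v(t)}$ and denote the set of such controls by $\mathcal{V}_n\subset\mathcal{V}$.
\end{definition}

The effect of replacing $\zeta$ by $\zeta'$ is measured by
\[\Delta(\alpha,\zeta,\zeta')\triangleq\max_{t\in[0,1]}\Big[W_p(m^{\alpha,\zeta}(t),m^{\alpha,\zeta'}(t))+\|y^{\alpha,\zeta}(t)-y^{\alpha,\zeta'}(t)\|\Big].\]

\section{Main results}\label{sect:main}

For $n\geq2$ and $2\leq N\leq\infty$, set
\[
r_d(n,N)\triangleq\begin{cases}
\sqrt{\log(n\wedge N)/n}, & d=1,\\[2pt]
n^{-\frac1{d+1}}\wedge\big(N^{\frac{d-1}{2d}}n^{-\frac12}\big), & d\geq2.
\end{cases}
\]

\begin{theorem}\label{th:upper}
Assume \textup{(L)}. If $d=1$, assume also that $p\leq2$. For all $n\geq2$, $2\leq N\leq\infty$ and $\zeta\in\mathcal{V}$, there is a control $v(\cdot)\in\mathcal{V}_n$, switching only at multiples of $1/n$, such that
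\[\sup_{\alpha\in\mathcal{A}_N[m_0]}\Delta(\alpha,\zeta,v(\cdot))\leq C\,r_d(n,N).\]
The constant $C$ depends only on $d,d',p,L$.
\end{theorem}

This rate is attained by systems of a very simple form, in which $y$ is a scalar:
\begin{equation}\label{system:simple}
\dot x=u,\quad\|u\|\leq1,\qquad\dot y=g(t,m(t),v),\qquad m_0=\delta_0,\quad y_0=0.
\end{equation}

\begin{theorem}\label{th:lower}
For each $d\geq1$, there are $c>0$ and $n_0$ with the following property. Let $n\geq n_0$ and $(\log n)^2\leq N\leq\infty$. Then there exist a compact metric space $V$, a system~\eqref{system:simple} satisfying \textup{(L)} with $L=1$ for every $p$, and a control $\bar\zeta\in\mathcal{V}$ such that
\begin{itemize}
\item $y^{\alpha,\bar\zeta}(1)=0$ for every $\alpha\in\mathcal{A}[\delta_0]$;
\item for every $v(\cdot)\in\mathcal{V}_n$, some $\alpha\in\mathcal{A}_N[\delta_0]$ gives $y^{\alpha,v(\cdot)}(1)\leq-c\,r_d(n,N)$.
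\end{itemize}
If $N=\infty$, the same $V$, $g$ and $\bar\zeta$ serve for all $n\geq n_0$.
\end{theorem}

Two cases are not settled here. We give no lower bound for $N<(\log n)^2$. For $d=1$ and $p>2$, Theorem~\ref{th:lower} holds, but Lemmas~\ref{lm:key} and~\ref{lm:entropy} yield only the upper bound $Cn^{-1/2}\log(n\wedge N)$.

\section{Approximation by step controls}\label{sect:upper}

Let $\Gamma$ and $\Gamma'$ be the sets of $2L$-Lipschitz curves on $[0,1]$ in the closed balls of radius $3L$ about the origins of $\rd$ and $\mathbb{R}^{d'}$. They contain all trajectories of the minor agents and of the major agent. By~\cite{KT}, for $\eps\leq1$, each of them has an $\eps$-net in the uniform norm with at most $e^{C/\eps}$ elements.

Let $\mathcal{F}_\infty$ be the set of flows of time marginals of probabilities on $\Gamma$. It is compact for $\rho$. Let $\mathcal{F}_N\subset\mathcal{F}_\infty$ consist of the empirical flows of $N$ curves from $\Gamma$. Thus, $m^{\alpha,\zeta}\in\mathcal{F}_N$ whenever $\alpha\in\mathcal{A}_N[m_0]$.

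\subsection{Key estimate}

\begin{lemma}\label{lm:key}
Let $\mathcal{M}_j\subset\mathcal{F}_\infty$, $j\geq0$, be nonempty sets with $\log|\mathcal{M}_j|\leq A4^j$, and let $j_n\triangleq\lceil\log_4n\rceil$. For every $\zeta\in\mathcal{V}$, there is $v(\cdot)\in\mathcal{V}_n$, switching only at multiples of $1/n$, such that, for all $\alpha\in\mathcal{A}[m_0]$,
\[\Delta(\alpha,\zeta,v(\cdot))\leq\frac{C}{\sqrt n}\Big(1+\sum_{j=0}^{j_n}2^j\rho(m^{\alpha,\zeta},\mathcal{M}_j)\Big).\]
Here $C$ depends also on $A$.
\end{lemma}

\begin{proof}
For $m\in\mathcal{F}_\infty$, let $\mathcal{H}[m]$ be the set of functions
\begin{equation}\label{eq:test}
\varphi(\tau,v)=\mathbf{1}_{[0,t]}(\tau)\,F(\tau,x(\tau),m(\tau),y(\tau),v),
\end{equation}
where $t\in[0,1]$, $x\in\Gamma$, $y\in\Gamma'$, and $F$ is a coordinate of $f_{II}$ or of $g$. We first claim that
\begin{equation}\label{ineq:gronwall}
\Delta(\alpha,\zeta,\zeta')\leq C\sup_{\varphi\in\mathcal{H}[m^{\alpha,\zeta}]}\Big|\int\varphi\,d(\zeta-\zeta')\Big|.
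\end{equation}
Denote the supremum by $\delta$, and mark the objects corresponding to $\zeta'$ by primes. Put
\[z(t)\triangleq\sup_{\|x_0\|\leq L,\ \xi\in\mathcal{U}}\|x(t,x_0,\xi)-x'(t,x_0,\xi)\|+\|y(t)-y'(t)\|.\]
Coupling through $\alpha$ gives $W_p(m(t),m'(t))\leq z(t)$. In the integral equations for $x$ and $y$, replace $\zeta$ by $\zeta'$ and keep the integrands. This changes the right-hand sides by at most $C\delta$. Subtracting the equations for $x'$ and $y'$, we get $z(t)\leq C\delta+C\int_0^tz(\tau)d\tau$. Gronwall's inequality gives~\eqref{ineq:gronwall}.

Split $[0,1]$ into intervals $I_1,\ldots,I_n$ of length $1/n$. Let $v_i$ be independent random elements of $V$ with laws $n\zeta(I_i\times\cdot)$, and put $v(t)\triangleq v_i$ on $I_i$. Set
\[X(\varphi)\triangleq\sum_{i=1}^n\int_{I_i}\varphi(\tau,v_i)d\tau,\qquad Y\triangleq X-\mathbb{E}X,\qquad\|\varphi\|_*^2\triangleq\int_0^1\max_{v}|\varphi(\tau,v)|^2d\tau.\]
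On every $I_i$, except one containing $t$, the function~\eqref{eq:test} oscillates in time by at most $C/n$. Hence,
\begin{equation}\label{ineq:bias}
\Big|\mathbb{E}X(\varphi)-\int\varphi\,d\zeta\Big|\leq C/n.
\end{equation}
Now let $\varphi$ be a linear combination of functions~\eqref{eq:test}. The $i$-th term of $X(\varphi)$ is bounded by $b_i=\int_{I_i}\max_v|\varphi|d\tau$, and $\sum b_i^2\leq\|\varphi\|_*^2/n$. Therefore, $|Y(\varphi)|\leq2\|\varphi\|_*$ and, by Hoeffding's inequality,
\begin{equation}\label{ineq:hoeffding}
\mathbb{P}\big(|Y(\varphi)|>sn^{-1/2}\|\varphi\|_*\big)\leq2e^{-s^2/2}.
\end{equation}

Let $\mathcal{H}_j$ consist of the functions~\eqref{eq:test} with $m\in\mathcal{M}_j$, with $t$ a multiple of $16^{-j}$, and with $x,y$ from the $4^{-j}$-nets of $\Gamma,\Gamma'$. Put $\mathcal{H}_{-1}\triangleq\{0\}$. Since $\log|\mathcal{H}_j|\leq C4^j$, the union bound and~\eqref{ineq:hoeffding} provide a realization of $v(\cdot)$ such that
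\[|Y(\varphi-\varphi')|\leq C2^jn^{-1/2}\|\varphi-\varphi'\|_*\quad\text{for all }j\geq0,\ \varphi\in\mathcal{H}_j,\ \varphi'\in\mathcal{H}_{j-1}.\]
For $\varphi\in\mathcal{H}[m]$, choose $\varphi_j\in\mathcal{H}_j$ with $\|\varphi-\varphi_j\|_*\leq C(4^{-j}+\rho(m,\mathcal{M}_j))$, and let $\varphi_{-1}=0$. Then
\[|Y(\varphi)|\leq\frac{C}{\sqrt n}\sum_{j=0}^{j_n}2^j\|\varphi_j-\varphi_{j-1}\|_*+2\|\varphi-\varphi_{j_n}\|_*\leq\frac{C}{\sqrt n}\Big(1+\sum_{j=0}^{j_n}2^j\rho(m,\mathcal{M}_j)\Big),\]
where we used $2^{j_n}\geq\sqrt n$. It remains to apply~\eqref{ineq:gronwall} and~\eqref{ineq:bias}.
\end{proof}

\begin{remark}
If $\alpha$ is known in advance, we may take $\mathcal{M}_j=\{m^{\alpha,\zeta}\}$. So the error is $O(n^{-1/2})$ for all $d$ and $p$ when the crowd does not react.
\end{remark}

\subsection{Nets in the set of flows}

\begin{lemma}\label{lm:entropy}
For $\eps\in(0,1]$, the set $(\mathcal{F}_N,\rho)$ has an $\eps$-net whose cardinality is at most $\exp\big(C\eps^{-1}(\eps^{-d}\wedge N)\big)$.
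\end{lemma}

\begin{proof}
Approximating each of the $N$ curves separately gives the bound $\exp(CN/\eps)$.

For the other bound, let $\mathcal{D}_i$ be the partition of $[-3L,3L]^d$ into $2^{id}$ equal cubes. By~\cite[Proposition~1]{WB}, probabilities on this cube satisfy
\[W_p^p(\mu,\mu')\leq C\Big(2^{-kp}+\sum_{i=1}^k2^{-ip}\sum_{\Omega\in\mathcal{D}_i}|\mu(\Omega)-\mu'(\Omega)|\Big)\]
for every $k$. Put $\eta_i\triangleq2^{-(p+1)(k-i)}$. The simplex of vectors $(\mu(\Omega))_{\Omega\in\mathcal{D}_i}$ can be split into at most $(3/\eta_i)^{2^{id}}$ sets of $\ell^1$-diameter at most $2\eta_i$. Doing this for all $i\leq k$, we split the probabilities into at most $\exp(C2^{kd})$ classes of $W_p$-diameter at most $C2^{-k}$. Now classify a flow by the classes of its values at the multiples of $2^{-k}$. Flows from $\mathcal{F}_\infty$ are $2L$-Lipschitz for $W_p$. So we obtain at most $\exp(C2^{k(d+1)})$ classes of $\rho$-diameter at most $C2^{-k}$.
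\end{proof}

On the line we need more. A single flow cannot be as hard to approximate as Lemma~\ref{lm:entropy} allows at many scales at once.

\begin{lemma}\label{lm:line}
Let $d=1$ and $p\leq2$. There are sets $\mathcal{M}_j'\subset\mathcal{F}_\infty$ such that $\log|\mathcal{M}_j'|\leq C4^j$ and
\[\sum_{j\geq0}4^j\rho^2(m,\mathcal{M}'_j)\leq C\quad\text{for every }m\in\mathcal{F}_\infty.\]
\end{lemma}

\begin{proof}
It suffices to consider $p=2$. The curve $Q(t)\triangleq Q_{m(t)}$ is $2L$-Lipschitz in $L^2(0,1)$. Extend it to an even $2$-periodic curve. In this proof, $\|\cdot\|$ is the norm of $L^2([0,2];L^2(0,1))$.

After an affine change of scale, Proposition~\ref{A:prop} gives sets $\mathcal{N}_j\subset L^2(0,1)$, independent of $m$, with $\log|\mathcal{N}_j|\leq C2^j$ and such that $E_j(t)\triangleq\dist(Q(t),\mathcal{N}_j)$ satisfies $\sum_j4^jE_j^2(t)\leq C$ for every $t$. Averaging over $\theta\in[0,2]$, we find $\theta$ with
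\begin{equation}\label{ineq:shift}
\sum_{j\geq0}4^j\cdot2^{-j}\sum_{k=0}^{2^{j+1}-1}E_j^2(\theta+k2^{-j})\leq C.
\end{equation}
Let $R(t)\triangleq Q(t+\theta)$, and let $R_j$ be its piecewise linear interpolant with nodes $2^{-j}\mathbb{Z}$. The derivatives $\dot R_j$ form a bounded dyadic martingale, so $\sum_j\|\dot R_{j+1}-\dot R_j\|^2\leq C$. Since $R_{i+1}-R_i$ vanishes on $2^{-i}\mathbb{Z}$,
\[2^j\|R-R_j\|\leq\sum_{i\geq j}2^{j-i}\|\dot R_{i+1}-\dot R_i\|.\]
By Young's inequality, $\sum_j4^j\|R-R_j\|^2\leq C$.

Replace the nodal values of $R_j$ by nearest elements of $\mathcal{N}_j$, and call the resulting periodic curve $\tilde R_j$. By~\eqref{ineq:shift}, $\sum_j4^j\|R-\tilde R_j\|^2\leq C$. If $\theta_j$ is a multiple of $4^{-j}$ nearest to $\theta$, then
\[\|Q-\tilde R_j(\cdot-\theta_j)\|\leq C4^{-j}+\|R-\tilde R_j\|.\]
As $m$ varies, there are at most $C4^j|\mathcal{N}_j|^{2^{j+1}}\leq\exp(C4^j)$ curves $\tilde R_j(\cdot-\theta_j)$. Restrict each of them to $[0,1]$ and replace it by a nearest quantile curve of a flow from $\mathcal{F}_\infty$. This at most doubles the errors and defines $\mathcal{M}_j'$.
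\end{proof}

\subsection{Proof of the approximation theorem}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Lemma~\ref{lm:entropy} gives sets $\mathcal{M}_j$ with $\log|\mathcal{M}_j|\leq C4^j$ and
\[2^j\rho(m,\mathcal{M}_j)\leq2^{j\frac{d-1}{d+1}}\wedge(N2^{-j}),\qquad m\in\mathcal{F}_N.\]
Let $d\geq2$. The first of these geometric sequences increases and the second decreases. They meet at the height $N^{(d-1)/(2d)}$. So the sum over $j\leq j_n$ is at most
\[C\big(n^{\frac{d-1}{2(d+1)}}\wedge N^{\frac{d-1}{2d}}\big)=C\sqrt n\,r_d(n,N).\]
If $d=1$, we use the sets $\mathcal{M}_j\cup\mathcal{M}_j'$. The terms with $2^j>N$ contribute at most $2$. There are at most $C\log(n\wedge N)$ other terms with $j\leq j_n$. By Lemma~\ref{lm:line} and the Cauchy--Schwarz inequality, their sum is at most $C\sqrt{\log(n\wedge N)}$. In both cases Lemma~\ref{lm:key} completes the proof.
\end{proof}

\section{Optimality of the rate}\label{sect:lower}

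\subsection{Traps}

We first define the dynamics of the major agent only on the distributions that the crowd will use. Put $C_0\triangleq130$.

\begin{definition}
Let $N$ be finite. An $(n,N)$-trap of depth $\delta$ consists of a finite set $V$, a set $\mathcal{S}\subset[0,1]\times\mathcal{P}([-2,2]^d)$ and a function $P:\mathcal{S}\times V\to\mathbb{R}$ such that
\begin{itemize}
\item[(T1)] $\sum_{v}P(t,\mu,v)=0$, $|P(t,\mu,v)|\leq C_0t$, and each $P(\cdot,\cdot,v)$ is $C_0$-Lipschitz for the metric $|t-t'|+W_1(\mu,\mu')$;
\item[(T2)] for every $v(\cdot)\in\mathcal{V}_n$, there are $N$ curves with Lipschitz constant $1$ whose empirical flow satisfies $(t,\mu(t))\in\mathcal{S}$ for all $t$ and $\int_0^1P(t,\mu(t),v(t))dt\leq-\delta$.
\end{itemize}
The trap has width at most $\theta$ if $|P|\leq\theta$ and $W_1(\mu,\mu')\leq\theta$ for all $(t,\mu),(t',\mu')\in\mathcal{S}$.
\end{definition}

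\begin{proposition}\label{prop:trap}
For all sufficiently large $n$ and $(\log n)^2\leq N<\infty$, there is an $(n,N)$-trap of depth $c\,r_d(n,N)$. If $N=n$, its width is at most $2n^{-c}$.
\end{proposition}

The next two subsections prove this proposition. They share the following objects. Let $\gamma$ be the $1$-periodic function equal to $\max\{0,\frac14-|s-\frac12|\}$ on $[0,1]$. It is $1$-Lipschitz, its maximum is $1/4$, and its mean is $1/16$.

Let $1/\eps\leq n$ be a power of two. We split the time interval into \emph{windows} $[i\eps,(i+1)\eps)$, adding the point $1$ to the last one. Let $M(\eps)$ be the power of two in $[4n\eps,8n\eps)$. Given an $n$-step control, we call a window \emph{sparse} if the control takes at most $M(\eps)/2$ values on it. Any other window contains at least $M(\eps)/2$ switchings. Therefore,
\begin{equation}\label{ineq:sparse}
\text{the sparse windows have total length at least }1-2n\eps/M(\eps)\geq1/2.
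\end{equation}
We use the codebooks of Proposition~\ref{B:prop}. A codebook attaches functions $h_w$ of the control to well separated words $w\in\{-1,1\}^D$.

\subsection{Dimension at least two}\label{sub:high}

Let $\ell$ be the largest power of two such that $\ell^d\leq N$ and $\ell^{d+1}\leq n$. Put $\eps\triangleq1/\ell$, $D\triangleq\ell^d$, $M\triangleq M(\eps)$. Then $D\leq n\eps\leq M$. For large $n$, also $D\geq2^{-d}(\log n)^2\geq64\log M$. Take $V$, $\mathcal{W}$ and $h_w$ from Proposition~\ref{B:prop}.

Let $z_1,\ldots,z_D$ be the centers of the cubes of side $\eps$ that tile $[0,1]^d$. Distribute the $N$ agents among the cubes as evenly as possible. The fraction $\pi_i$ of agents in the $i$-th cube is at least $1/(2D)$. For $w\in\mathcal{W}$ and $0\leq s\leq\eps/4$, put
\[\mu_{w,s}\triangleq\sum_{i=1}^D\pi_i\delta_{z_i+sw(i)e_1}.\]
With $s(t)\triangleq\eps\gamma(t/\eps)$, let $\mathcal{S}$ consist of all pairs $(t,\mu_{w,s(t)})$, and set
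\[P(t,\mu_{w,s(t)},v)\triangleq s(t)h_w(v).\]
Atoms in the same cube are at distance at most $\eps/2$, and atoms in different cubes are at distance at least $\eps/2$. Hence,
\[W_1(\mu_{w,s},\mu_{w',s'})=\sum_i\pi_i|sw(i)-s'w'(i)|.\]
This equals $|s-s'|$ if $w=w'$ and is at least $(s+s')/8$ otherwise. Since $|h_w|\leq2$, the function $P$ is well defined and $16$-Lipschitz. Also, $|P|\leq2t$ and $\sum_vP=0$. Thus, (T1) holds. The width is at most $\eps$, and $\eps\leq2n^{-1/(d+1)}$ if $N=n$.

Let $v(\cdot)\in\mathcal{V}_n$. For each window $I$, let $\nu_I$ be the image under $v(\cdot)$ of the measure $s(t)dt$ on $I$. Its mass is $\eps|I|/16$. Choose a word $w_I$ minimizing $\int h_wd\nu_I$, and place the agents of the $i$-th cube at $z_i+s(t)w_I(i)e_1$ for $t\in I$. These curves are $1$-Lipschitz, because $s$ vanishes at the ends of the windows. By Proposition~\ref{B:prop} and~\eqref{ineq:sparse},
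\[\int_0^1P(t,\mu(t),v(t))dt\leq-\frac18\sqrt{\frac DM}\cdot\frac{\eps}{32}\leq-c\sqrt{\frac{\ell^{d-1}}{n}}\leq-c\,r_d(n,N).\]
This proves Proposition~\ref{prop:trap} for $d\geq2$.

\subsection{Dimension one}

On the line, one scale yields only the depth $n^{-1/2}$. We superpose many scales, and we have to keep both the speed of the agents and the Lipschitz constant of $P$ bounded.

Let $K\geq4$ be a large power of two and $\kappa\in(0,1/12]$ a small number. Both are absolute constants, fixed in Lemmas~\ref{lm:decode} and~\ref{lm:realize}, respectively. The constants $C$ in these lemmas do not depend on them. Put $H\triangleq N\wedge n^{1/3}$, so that $H\geq(\log n)^2$ for large $n$. The \emph{levels} are the integers $j=j_0,\ldots,j_1$ with $H^{2/3}\leq K^j\leq H^{3/4}$. Their number $J$ is comparable to $\log H$, and hence to $\log(n\wedge N)$. Set
\[\eps_j\triangleq K^{-j},\qquad a\triangleq\kappa/\sqrt J.\]
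For large $n$, Proposition~\ref{B:prop} applies with $D=K^j$ and $M=M(\eps_j)$, since $(\log n)^{4/3}\leq K^j\leq n^{1/4}$. It gives $V_j$, $\mathcal{W}_j$ and functions $h_w$ such that
\begin{equation}\label{ineq:level}
\min_{w\in\mathcal{W}_j}\int h_w\,d\nu\leq-\frac{|\nu(V_j)|}{24\eps_j\sqrt n}
\end{equation}
for each signed measure $\nu$ on $V_j$ with at most $M(\eps_j)/2$ atoms. Put $V\triangleq\prod_jV_j$. A \emph{program} $\bw$ assigns a word $w_I\in\mathcal{W}_j$ to every window $I$ of length $\eps_j$, for every level $j$.

Fix smooth $1$-periodic functions $\beta$ and $\psi$, bounded by $1$ and vanishing near the integers, such that
\[\beta=1\text{ on }[\tfrac18,\tfrac78],\qquad\psi=1\text{ on }[\tfrac18,\tfrac14]\cup[\tfrac34,\tfrac78],\qquad\psi=-1\text{ on }[\tfrac7{16},\tfrac9{16}],\qquad\int_0^1\psi=0.\]
Given a program, define $q_\bw\triangleq\sum_jq_j$ on $[0,1]^2$, where
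\[q_j(t,\omega)\triangleq a\eps_j\,\beta(t/\eps_j)\,\psi(\omega/\eps_j)\,w_I(i)\]
for $t$ in the window $I$ of level $j$ and $\omega$ in the \emph{cell} $[(i-1)\eps_j,i\eps_j]$. Each $q_j$ is smooth, and
\begin{equation}\label{ineq:q}
|q_j|\leq a\eps_j,\qquad\|\nabla q_j\|\leq Ca,\qquad\|\nabla^2q_j\|\leq Ca/\eps_j.
\end{equation}
We would like the quantile function of the crowd to be $\omega+q_\bw(t,\omega)$. The gradient of $q_\bw$ may be of order $\sqrt J$, so this can be achieved only for most $\omega$. It is essential that no time $t$ is exceptional.

\begin{lemma}\label{lm:realize}
For every program $\bw$, there are $1$-Lipschitz curves $x^1,\ldots,x^N$ with $|x^i(t)-i/N|\leq\eps_{j_0}$ whose empirical flow $\mu_\bw$ has the following property. For every $t\in[0,1]$,
\begin{equation}\label{ineq:display}
|Q_{\mu_\bw(t)}(\omega)-\omega-q_\bw(t,\omega)|\leq a\eps_{j_1}/K
\end{equation}
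for all $\omega$ outside a set of measure at most $1/400$.
\end{lemma}

\begin{proof}
Call $z\in[0,1]^2$ good if $\|\sum_{i<j}\nabla q_i(z)\|\leq1/2$ for all $j\leq j_1+1$. Let $z$ be good and $\delta\triangleq\|z'-z\|$. Taylor's formula and~\eqref{ineq:q} give, for small $\kappa$,
\[|q_\bw(z')-q_\bw(z)|\leq\frac\delta2+C\sum_{\eps_j\geq\delta}\frac{a\delta^2}{\eps_j}+2\sum_{\eps_j<\delta}a\eps_j\leq\frac\delta2+Ca\delta\leq\delta.\]
So $q_\bw$ is $1$-Lipschitz on the good set.

Fix $t$, and put $F_j\triangleq\nabla q_j(t,\cdot)$, $F\triangleq\sum_jF_j$. Let $\mathbb{E}_j$ denote averaging over the cells of length $\eps_j$. Since $\psi$ and $\psi'$ have zero mean, $\mathbb{E}_jF_i=0$ for $i\geq j$. For $i<j$, \eqref{ineq:q} gives $\|F_i-\mathbb{E}_jF_i\|\leq CaK^{i-j}$ pointwise. Consequently, $|\int F_i\cdot F_j\,d\omega|\leq Ca^2K^{-|i-j|}$, and
\[\int_0^1\|F\|^2d\omega\leq Ca^2J=C\kappa^2,\qquad\Big\|\sum_{i<j}F_i-\mathbb{E}_jF\Big\|\leq Ca\leq\frac14.\]
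If $(t,\omega)$ is not good, then $\max_j\|\mathbb{E}_jF(\omega)\|>1/4$. By Doob's maximal inequality, such $\omega$ form a set of measure at most $C\kappa^2$. We choose $\kappa$ so that this is at most $1/400$.

Let $\tilde q$ be the McShane extension of $q_\bw$ from the good set, truncated at $\pm\eps_{j_0}$. It equals $q_\bw$ at the good points, because $|q_\bw|\leq\eps_{j_0}$. Put $x^i(t)\triangleq i/N+\tilde q(t,i/N)$. The function $\omega\mapsto\omega+\tilde q(t,\omega)$ is nondecreasing and $2$-Lipschitz, so it differs from $Q_{\mu_\bw(t)}$ by at most $2/N\leq2/H$. Finally, $a\eps_{j_1}\geq cH^{-3/4}/\sqrt{\log H}$. This gives~\eqref{ineq:display} at the good points when $n$ is large.
\end{proof}

The next lemma says that the current word of a level can be read off the distribution, whatever happens at the other levels.

\begin{lemma}\label{lm:decode}
Let $t,t'$ lie in one window $I$ of level $j$, with $\beta(t/\eps_j)=\beta(t'/\eps_j)=1$. If programs $\bw,\bw'$ satisfy $w_I\neq w_I'$, then $W_1(\mu_\bw(t),\mu_{\bw'}(t'))\geq a\eps_j/64$.
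\end{lemma}

\begin{proof}
Let $\Omega$ be the set of $\omega$ that lie in a cell where $w_I$ and $w_I'$ differ and for which the fractional part of $\omega/\eps_j$ is in $[\frac18,\frac14]$. Then $|\Omega|\geq1/32$. With $\eta\triangleq5\eps_j/16$, consider the second difference
\[(TF)(\omega)\triangleq F(\omega)-2F(\omega+\eta)+F(\omega+2\eta),\qquad\omega\in\Omega.\]
Apply it to $q_\bw(t,\cdot)-q_{\bw'}(t',\cdot)$. Level $j$ contributes $\pm8a\eps_j$. By~\eqref{ineq:q}, the other levels contribute at most
\[C\sum_{i<j}a\eps_j^2/\eps_i+C\sum_{i>j}a\eps_i\leq Ca\eps_j/K\]
in absolute value. Now let $F\triangleq Q_{\mu_\bw(t)}-Q_{\mu_{\bw'}(t')}$. By~\eqref{ineq:display}, for large $K$ we have $|TF|\geq4a\eps_j$ on a subset of $\Omega$ of measure at least $\frac1{32}-\frac6{400}\geq\frac1{64}$. Since $\int_\Omega|TF|\leq4\|F\|_{L^1}$, the claim follows.
\end{proof}

We turn to the function $P$. Put $\gamma_j(t)\triangleq\eps_j\gamma(t/\eps_j)$. A dot will denote the right derivative in $t$ for fixed $v$ (at $t=1$ it is set to zero). Starting from $P_\bw^{j_0-1}\triangleq0$, define, for $t$ in a window $I$ of level $j$,
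\[P^j_\bw(t,v)\triangleq P^{j-1}_\bw(t,v)+a\gamma_j(t)\,\iota_j(t,v)\,h_{w_I}(v_j),\qquad\iota_j\triangleq\mathbf{1}\{|\dot P_\bw^{j-1}|\leq1\}.\]
By induction, $P_\bw^{j-1}(\cdot,v)$ is continuous and is affine on each window of level $j$. Thus, $\iota_j(\cdot,v)$ is constant on these windows, and
\begin{equation}\label{eq:slope}
\dot P^j_\bw=\dot P^{j-1}_\bw+a\dot\gamma_j\iota_jh_{w_I}(v_j),\qquad|\dot P^j_\bw|\leq1+2a\leq2.
\end{equation}
Let $\mathcal{S}$ consist of all pairs $(t,\mu_\bw(t))$, and set $P(t,\mu_\bw(t),v)\triangleq P^{j_1}_\bw(t,v)$.

\begin{lemma}\label{lm:T1}
The function $P$ is well defined and satisfies \textup{(T1)}.
\end{lemma}

\begin{proof}
The factor $\iota_j$ depends on $v$ only through the coordinates $v_i$ with $i<j$. Hence, $\sum_vP^{j_1}_\bw=0$. By~\eqref{eq:slope}, $|P_\bw^{j_1}(t,v)|\leq2t$.

Let $\delta\triangleq|t-t'|+W_1(\mu_\bw(t),\mu_{\bw'}(t'))$. Call a level $j$ coarse if $a\eps_j>64\delta$. Let $j$ be coarse, and let $I$ be the window of level $j$ containing $t$. If $t$ lies in the closed middle half of $I$, then Lemma~\ref{lm:decode} applies, because $|t-t'|<\eps_j/8$. It gives $w_I=w_I'$. Otherwise, $\gamma_j(t)=\dot\gamma_j(t)=0$. By induction over the coarse levels,
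\[P^j_\bw(t,v)=P^j_{\bw'}(t,v),\qquad\dot P^j_\bw(t,v)=\dot P^j_{\bw'}(t,v).\]
For each program, the remaining levels contribute at most $\sum a\eps_j/2\leq64\delta$. Together with~\eqref{eq:slope}, this yields $|P_\bw^{j_1}(t,v)-P_{\bw'}^{j_1}(t',v)|\leq130\,\delta$. The case $\delta=0$ shows that $P$ is well defined.
\end{proof}

The leader might try to choose $v(\cdot)$ so that the factors $\iota_j$ vanish most of the time. The crowd prevents this by penalizing the slope of $P$ when it selects the words.

\begin{lemma}\label{lm:T2}
For every $v(\cdot)\in\mathcal{V}_n$, there is a program $\bw$ such that
\[\int_0^1P^{j_1}_\bw(t,v(t))\,dt\leq-c\sqrt{J/n}.\]
\end{lemma}

\begin{proof}
Put $\Lambda\triangleq96\sqrt n/(aJ)$. Since $\eps_j\geq n^{-1/4}$, we have $\Lambda\eps_j\geq128$ for large $n$. We choose the words level by level, starting from $j_0$. Write
\[S_j(t)\triangleq\dot P^j_\bw(t,v(t)),\qquad Z_j\triangleq\{t:|S_{j-1}(t)|>1\},\qquad\Phi_j\triangleq\int_0^1\big[\Lambda P^j_\bw(t,v(t))+S_j^2(t)\big]dt.\]
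For a window $I$ of level $j$, let $\nu_I$ be the image under $v_j(\cdot)$ of the signed measure $a(\Lambda\gamma_j+2S_{j-1}\dot\gamma_j)\,dt$ on $I\setminus Z_j$. It is determined by the words of the previous levels. By~\eqref{eq:slope},
\[\Phi_j-\Phi_{j-1}\leq4a^2+\sum_I\int h_{w_I}d\nu_I.\]
Choose each $w_I$ to minimize its term. By Proposition~\ref{B:prop}, all these terms are nonpositive. Since $|S_{j-1}|\leq1$ off $Z_j$,
\[\nu_I(V_j)\geq a\Lambda\eps_j\Big(\frac{|I|}{16}-\frac{|I\cap Z_j|}4\Big)-2a|I|.\]
By~\eqref{ineq:sparse} and $\Lambda\eps_j\geq128$, the sum of $\nu_I(V_j)$ over the sparse windows is at least $a\Lambda\eps_j(\frac1{64}-\frac14|Z_j|)$. Applying~\eqref{ineq:level} to these windows, we obtain
\[\Phi_j-\Phi_{j-1}\leq4a^2-\frac1J\Big(\frac1{16}-|Z_j|\Big).\]
On $Z_j$ the slope does not change any more, so $|S_{j_1}|>1$ there. Hence, $|Z_j|\leq\int_0^1S_{j_1}^2dt$. Summing over the $J$ levels, we get
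\[\Lambda\int_0^1P_\bw^{j_1}(t,v(t))dt+\int_0^1S_{j_1}^2dt\leq4\kappa^2-\frac1{16}+\int_0^1S_{j_1}^2dt.\]
As $4\kappa^2\leq1/32$, the first integral is at most $-1/(32\Lambda)=-\kappa\sqrt J/(3072\sqrt n)$.
\end{proof}

Lemmas~\ref{lm:realize}, \ref{lm:T1} and~\ref{lm:T2} give a trap of depth $c\,r_1(n,N)$. Its width is at most $2\eps_{j_0}$, which does not exceed $2n^{-2/9}$ if $N=n$. This completes the proof of Proposition~\ref{prop:trap}.

\subsection{Proof of the optimality theorem}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $N$ be finite. Take the trap from Proposition~\ref{prop:trap}, denote its depth by $\delta$, and let $\bar\nu$ be the uniform probability on $V$. Set $P\triangleq0$ on $[-1,0]\times\mathcal{P}^1(\rd)\times V$. Since $|P|\leq C_0t$ on $\mathcal{S}$, the function remains $C_0$-Lipschitz. For each $v$, let $\hat P(\cdot,\cdot,v)$ be its McShane extension to $[-1,1]\times\mathcal{P}^1(\rd)$. It vanishes at $t=0$, so $|\hat P|\leq C_0$. The function
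\[G(t,\mu,v)\triangleq\hat P(t,\mu,v)-\int_V\hat P(t,\mu,v')\,\bar\nu(dv')\]
coincides with $P$ on $\mathcal{S}\times V$. Put $R\triangleq10\sqrt d$, denote by $m_R$ the image of $m$ under $x\mapsto Rx$, and set
\[g(t,m,v)\triangleq\frac{G(2t-1,m_R,v)}{2C_0R},\qquad\bar\zeta\triangleq dt\otimes\bar\nu.\]
Then (L) holds with $L=1$ for $p=1$, and hence for all $p$. The mean of $g$ with respect to $\bar\nu$ is zero, so $y^{\alpha,\bar\zeta}\equiv0$ for every $\alpha$.

Given $v(\cdot)\in\mathcal{V}_n$, apply (T2) to the control $s\mapsto v((s+1)/2)$, and let $X^i$ be the resulting curves. They lie in $[-5,5]^d$, so the $i$-th agent can reach $X^i(0)/R$ by the time $1/2$. During this time $g=0$. Afterwards, the agent follows $X^i(2t-1)/R$. This gives $y(1)\leq-\delta/(4C_0R)$, as required.

Now let $N=\infty$. For all sufficiently large $l$, take a $(2^l,2^l)$-trap $(V^l,\mathcal{S}^l,P^l)$ from Proposition~\ref{prop:trap}. Its width is at most $l^{-3}$. Translate it so that one of its measures has barycenter $e_1/l$. All measures are then concentrated on $[-5,5]^d$. The barycenter is $1$-Lipschitz for $W_1$. So, for $l<l'$, the measures of the two traps are at distance at least
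\[\frac1{l(l+1)}-\frac2{l^3}\geq\frac2{l^3}\geq\sup|P^l|+\sup|P^{l'}|.\]
Let $V\triangleq\prod_lV^l$, which is compact and metrizable, and let $\bar\nu$ be the product of the uniform probabilities. On $\mathcal{S}\triangleq\bigcup_l\mathcal{S}^l$, put $P(t,\mu,v)\triangleq P^l(t,\mu,v^l)$ for $(t,\mu)\in\mathcal{S}^l$. This function satisfies (T1), with the sum replaced by the integral against $\bar\nu$. The map $v\mapsto P(\cdot,\cdot,v)$ is continuous in the uniform norm, and the McShane extension preserves this property. Hence, the construction above gives a continuous function $g$. Against an $n$-step control, the crowd uses the trap with $l=\lceil\log_2n\rceil$. It remains to note that $r_d(2^l,2^l)\geq c\,r_d(n,\infty)$.
\end{proof}

\begin{remark}
Let $d\geq2$ and $N=\infty$. If the system may depend on $n$, one can take $V=[0,1]^d$ and make $g$ Lipschitz in $v$ with a constant depending only on $d$. Indeed, the $(n,n)$-trap of Section~\ref{sub:high} has at most $C\eps^{-d}$ control values $v'$. Place them in the cube at mutual distances at least $\eta=c\eps$. Truncating $\hat P$ at $\pm\eps$, we may assume that $|g|\leq\eps$. The function
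\[-\eps+\sum_{v'}\max\{0,1-2\|v-v'\|/\eta\}\,\big(g(t,m,v')+\eps\big)\]
is a Lipschitz extension of $g$ to the cube. It does not exceed the value of $g$ at a point $v'$ nearest to $v$, so the additional controls do not help the leader.
\end{remark}

\section{Stackelberg game with a limited number of switchings}\label{sect:game}

As in~\cite{Averboukh}, let the leader and the follower maximize the terminal payoffs
\[\Sigma_L(\alpha,\zeta)\triangleq\sigma_L(m^{\alpha,\zeta}(1),y^{\alpha,\zeta}(1)),\qquad\Sigma_F(\alpha,\zeta)\triangleq\sigma_F(m^{\alpha,\zeta}(1),y^{\alpha,\zeta}(1)).\]
In the zero-sum case $\sigma_F=-\sigma_L$, the Stackelberg payoffs of the leader with relaxed and with $n$-step controls are
\[\Val(N)\triangleq\sup_{\zeta\in\mathcal{V}}\inf_{\alpha\in\mathcal{A}_N[m_0]}\Sigma_L(\alpha,\zeta),\qquad\Val_n(N)\triangleq\sup_{\zeta\in\mathcal{V}_n}\inf_{\alpha\in\mathcal{A}_N[m_0]}\Sigma_L(\alpha,\zeta).\]

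\begin{theorem}
Let the assumptions of Theorem~\ref{th:upper} hold, and let $\sigma_L,\sigma_F$ be $1$-Lipschitz.
\begin{enumerate}
\item Let $\alpha^*\in\mathcal{A}_N[m_0]$ be a best response to $\zeta^*\in\mathcal{V}$, as in a Stackelberg solution. Then there is $v(\cdot)\in\mathcal{V}_n$ such that $\alpha^*$ is a $2Cr_d(n,N)$-optimal response to $v(\cdot)$ and $\Sigma_L(\alpha^*,v(\cdot))\geq\Sigma_L(\alpha^*,\zeta^*)-Cr_d(n,N)$.
\item In the zero-sum case, $0\leq\Val(N)-\Val_n(N)\leq Cr_d(n,N)$.
\item For $n\geq n_0$ and $(\log n)^2\leq N\leq\infty$, there is a zero-sum game of this class with $\Val(N)-\Val_n(N)\geq cr_d(n,N)$. If $N=\infty$, the game does not depend on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing a relaxed control by the step control from Theorem~\ref{th:upper} changes each payoff by at most $Cr_d(n,N)$, simultaneously for all $\alpha\in\mathcal{A}_N[m_0]$. This gives the first two statements. For the third, take the system from Theorem~\ref{th:lower} and $\sigma_L(m,y)=y$. Then $\Val(N)\geq0$ and $\Val_n(N)\leq-cr_d(n,N)$.
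\end{proof}

Thus, to come within $\eps$ of the relaxed value of the zero-sum mean field game, the leader needs in the worst case a number of switchings of exact order $\eps^{-(d+1)}$ if $d\geq2$, and $\eps^{-2}\log(1/\eps)$ if $d=1$ and $p\leq2$.

\section*{Appendix A. Nets for monotone functions}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The following proof combines a square function estimate for nonnegative martingales with a multiscale quantization in the spirit of Birman and Solomjak~\cite{BS}.

\begin{proposition}\label{A:prop}
There are sets $\mathcal{N}_j\subset L^2(0,1)$, $j\geq0$, with $\log|\mathcal{N}_j|\leq C2^j$ such that every nondecreasing function $Q:[0,1]\to[0,1]$ satisfies $\sum_j4^j\dist^2(Q,\mathcal{N}_j)\leq C$. The constant $C$ is absolute.
\end{proposition}

\begin{proof}
Let $Q_i$ be the piecewise linear interpolant of $Q$ with step $2^{-i}$. Then $Q_i\to Q$ in $L^2$. The derivatives $Z_i\triangleq Q_i'$ are nonnegative, and $\int Z_i\leq1$. On the left and right halves of a dyadic interval $\Omega$ of length $2^{-i}$, we have $Z_{i+1}=Z_i\pm c_\Omega$ with $|c_\Omega|\leq Z_i$. On this interval, $Q_{i+1}-Q_i=c_\Omega\dist(\cdot,\partial\Omega)$. Let $c_i$ be the step function with the values $c_\Omega$.

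For $|s|\leq z$, one has $\sqrt z-\frac12(\sqrt{z+s}+\sqrt{z-s})\geq\frac18s^2z^{-3/2}$, where $0/0=0$. Integrating and telescoping, we get $\sum_i\int c_i^2Z_i^{-3/2}\leq8$. By H\"older's inequality,
\[\int|c_i|^{4/5}\leq\Big(\int c_i^2Z_i^{-3/2}\Big)^{2/5}\Big(\int Z_i\Big)^{3/5}.\]
Hence, the numbers $a_i\triangleq(\int|c_i|^{4/5})^{5/4}$ satisfy $\sum_ia_i^2\leq8$. Let $b_j$ be the least integer power of two not smaller than $2^{-j}+\sum_i2^{-|i-j|/8}a_i$. By Young's inequality, $\sum_jb_j^2\leq C$. Also, $a_i\leq2^{|i-j|/8}b_j$, and $b_j$ takes at most $j+C$ values as $Q$ varies.

Fix $j$. Round $Q(0)$ and $Q(1)$ to multiples of $4^{-j}$. For $|\Omega|=2^{-i}$, round $c_\Omega$ towards zero to a multiple $k_\Omega\eta_i$ of $\eta_i\triangleq b_j2^{3(i-j)/2}$. The resulting $L^2$-error in $Q_{i+1}-Q_i$ is at most $2^{-i}\||c_i|\wedge\eta_i\|_{L^2}$. This is bounded by
\[2^{-i}\eta_i=2^{-j}b_j2^{-(j-i)/2}\quad(i\leq j),\qquad2^{-i}a_i^{2/5}\eta_i^{3/5}\leq2^{-j}b_j2^{-(i-j)/20}\quad(i>j).\]
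So the rounded series is within $C2^{-j}b_j$ of $Q$. Let $\mathcal{N}_j$ be the set of all rounded series. It remains to count them.

The $2^i$ integers $k_\Omega$ with $|\Omega|=2^{-i}$ satisfy
\[\sum_\Omega|k_\Omega|^{4/5}\leq2^i(a_i/\eta_i)^{4/5}\leq S_i\triangleq2^{\,i+|i-j|/10-6(i-j)/5}.\]
For every $\lambda>0$, the number of $k\in\mathbb{Z}^D$ with $\sum_r|k_r|^{4/5}\leq S$ is at most $e^{\lambda S}(\sum_{s\in\mathbb{Z}}e^{-\lambda|s|^{4/5}})^D$. The last sum is at most $C\lambda^{-5/4}$ for $\lambda\leq1$ and at most $1+Ce^{-\lambda}$ for $\lambda\geq1$. Take $\lambda=D/S$ if $S\geq D$, and $\lambda=1+\log(D/S)$ otherwise. Then the logarithm of this number is at most $C(S\wedge D)(1+|\log(S/D)|)$. For $D=2^i$ and $S=S_i$, this does not exceed $C2^{j-|i-j|/10}(1+|i-j|)$. Summing over $i$ and including the choices of $b_j$ and of the end values, we obtain $\log|\mathcal{N}_j|\leq C2^j$.
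\end{proof}

\section*{Appendix B. A codebook}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{B.\arabic{theorem}}

This construction uses two classical tools: the Gilbert--Varshamov argument and the fourth moment method for four-wise independent signs~\cite{Berger}.

\begin{proposition}\label{B:prop}
Let $D$ and $M\geq2$ be powers of two with $64\log M\leq D\leq M$, and let $|V|=M$. There are a set $\mathcal{W}\subset\{-1,1\}^D$ and functions $h_w:V\to[-2,2]$, $w\in\mathcal{W}$, such that
\begin{itemize}
\item distinct words of $\mathcal{W}$ differ in at least $D/4$ positions;
\item $\sum_vh_w(v)=0$ for every $w$;
\item $\min_w\int h_wd\nu\leq0$ for every signed measure $\nu$ on $V$;
\item $\min_w\int h_wd\nu\leq-\frac18\sqrt{D/M}\,|\nu(V)|$ if $\nu$ has at most $M/2$ atoms.
\end{itemize}
\end{proposition}

\begin{proof}
Put $k\triangleq D/16$. Identify $V$ with the field of $M$ elements, fix a nontrivial additive character $\chi:V\to\{-1,1\}$, and split $V$ into $k$ equal blocks $B$. For a polynomial $\pi$ of degree at most three over $V$ and signs $(s_B)$, take the function equal to $s_B\chi(\pi(v))$ on $B$ and subtract its mean. This gives a family of $2^kM^4\leq e^{D/8}$ functions, counted with multiplicity. The family is closed under the change of sign, which proves the third property.

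By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most the fraction $e^{-D/8}$ of $\{-1,1\}^D$. So a maximal $D/4$-separated set has at least $e^{D/8}$ words. We label the functions by distinct words of this set.

Let $\nu$ have at most $M/2$ atoms, and put $z_v\triangleq\nu(\{v\})-\nu(V)/M$. These numbers sum to zero, and at least half of them equal $-\nu(V)/M$. Hence, $\sum_v|z_v|\geq|\nu(V)|$. The integral against $\nu$ of the function built from $\pi$ and $(s_B)$ equals $\sum_Bs_BY_B$, where $Y_B\triangleq\sum_{v\in B}z_v\chi(\pi(v))$.

For a uniformly random $\pi$, the signs $\chi(\pi(v))$ are unbiased and four-wise independent. Thus, $\mathbb{E}Y_B^2=\sum_{v\in B}z_v^2$ and $\mathbb{E}Y_B^4\leq3(\mathbb{E}Y_B^2)^2$. H\"older's inequality gives
\[\mathbb{E}|Y_B|\geq\frac1{\sqrt3}\Big(\sum_{v\in B}z_v^2\Big)^{1/2}\geq\frac12\sqrt{\frac kM}\sum_{v\in B}|z_v|.\]
So some $\pi$ satisfies $\sum_B|Y_B|\geq\frac18\sqrt{D/M}\,|\nu(V)|$. It remains to choose each $s_B$ so that $s_BY_B=-|Y_B|$.
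\end{proof}

\end{document}
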